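# THE NEIGHBORHOOD SIZE REQUIRED FOR UMBRELLA ESTIMATION OF PARTITION FUNCTION RATIOS OF MARKOV RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

## Abstract

Umbrella sampling estimates the partition function ratio of two Markov random fields from samples of a third distribution. If this distribution may be chosen freely, the asymptotic mean square error stays bounded as the lattice grows. We ask how large its neighborhoods must be if it is to be a Markov random field as well. We consider two distinct, positive, homogeneous, finite-range fields with finitely many states on a square torus of $n$ sites, at any temperature. For umbrellas that factor over $r\times r$ windows, there is a sharp threshold at $r^2=(\ln n)/C$, where $C$ is the Chernoff information per site. At $1-\epsilon$ times this area, every such umbrella has error at least $\exp(n^{\epsilon-o(1)})$. At $1+\epsilon$ times this area, an explicit homogeneous umbrella matches the unrestricted optimum in the limit. The results assume exact samples, and the explicit umbrella, like the unrestricted optimum, has the unknown ratio as a parameter.

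## 1. Introduction

The ratio of the *partition functions* (*PFs*) of two *Markov random fields* (*MRFs*) $\pi_0$ and $\pi_1$ can be estimated by sampling from an auxiliary probability mass function $\omega$, called an *umbrella* [2]. Potamianos [1] showed that the best umbrella is proportional to $\sqrt{\pi_0^2+\pi_1^2}$, and that the mixture $\bar\omega=(\pi_0+\pi_1)/2$ is best in a divergence sense. Both have asymptotic *mean square error* (*MSE*) at most 2 on every lattice. To obtain algorithms, he then approximated $\bar\omega$ by an MRF, either a Markov mesh or a geometric interpolation of the two fields. Both choices keep the neighborhoods of $\pi_0$ and $\pi_1$.

This suggests a question: *how much must the neighborhoods be enlarged before some MRF is as good an umbrella as the mixture?* We determine the best MSE over all MRFs whose factors depend on $r\times r$ windows, up to a lower order term in a double exponent. The required window area turns out to be $(1+o(1))(\ln n)/C$. No decay of correlations is assumed, so the two fields may be critical or separated by a phase transition.

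Earlier work on the estimation problem optimizes over all umbrellas [1], [3], or analyzes prescribed sampling distributions and annealing paths [4], [5]. The closest structural results are qualitative. A nontrivial mixture of ergodic Gibbs measures for inequivalent interactions is not Gibbsian [6, Corollary 4.13]. On the other hand, any finite set of ergodic measures consists of equilibrium states of one interaction, if interactions of very long range are allowed [7]. Our result is a quantitative, finite-lattice counterpart of these facts.

The length $(\ln n)/C$ is known to be the threshold for classifying $n$ independent fragments of Markov chains [8], and windows of logarithmic area govern the reconstruction of random lattice labelings [9]. Classification bounds do not settle our question in either direction. First, the conditional law at one site of the umbrella sees about $4r^2$ sites, so a direct testing argument loses a factor of four. Second, an MRF that imitates $\pi_0$ in some windows and $\pi_1$ in others might put most of its mass on patchworks of the two. For the first difficulty we combine the inversion behind the Hammersley–Clifford theorem [10] with Kikuchi's counting numbers [11]. For the second we combine coarse graining, as used for Kac potentials [12], with an isoperimetric inequality.

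Section 2 fixes notation and bounds the PFs of subregions. Section 3 proves lower bounds for square windows and for factors of arbitrary shape. Section 4 constructs the umbrella. Section 5 derives the threshold and its consequences, and Section 6 concludes.

## 2. Background and Notation

Let $\Lambda=\mathbb Z_M\times\mathbb Z_N$ and $n=MN$. Distances are in the maximum norm, and *adjacent* means nearest neighbor. A state is $h\in E^\Lambda$, with $E$ finite, and $h_V$ is its restriction to $V\subseteq\Lambda$. Put $B_k=\{0,\dots,k-1\}^2$. Two fixed positive *local transfer functions* (*LTFs*) $\sigma_0,\sigma_1$ on $E^{B_\ell}$ define

$$\pi_i(h)=\frac{A_{\sigma_i}(h)}{Z(\sigma_i)},\qquad A_{\sigma_i}(h)=\prod_{x\in\Lambda}\sigma_i(h_{x+B_\ell}),\qquad i=0,1. \tag{1}$$

The letter $c$ denotes positive constants that may change from line to line. These, and the constants in $O(\cdot)$, depend only on $E,\ell,\sigma_0,\sigma_1$.

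We assume that the fields are *distinct*, meaning that their single-site conditional laws are not identical. Let $P=B_\ell-B_\ell$, and let $h^{x,\eta}$ be $h$ overwritten on $x+P$ by a pattern $\eta\in E^P$. Distinctness provides patterns $\eta,\eta'$, differing only at the center, for which the numbers

$$\gamma_i=\ln\big[\pi_i(h^{x,\eta})/\pi_i(h^{x,\eta'})\big],\qquad i=0,1,$$

are unequal. They do not depend on $x$ or $h$. Put $\delta=\min\{1,|\gamma_0-\gamma_1|\}$.

The umbrella estimator of $Z(\sigma_1)/Z(\sigma_0)$ divides an average of $A_{\sigma_1}/\omega$ by an average of $A_{\sigma_0}/\omega$. Each average uses its own $K$ independent samples from $\omega$. As $K\to\infty$, the mean square error of its logarithm, multiplied by $K$, tends to [1, (17b)]

$$MSE(\omega)=\sum_h\frac{\pi_0^2(h)+\pi_1^2(h)}{\omega(h)}-2. \tag{2}$$

We consider umbrellas of the form

$$\omega(h)\propto\prod_{W\in\mathcal W}\phi_W(h_W),\qquad \phi_W>0. \tag{3}$$

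The class $\mathcal C_r$ is obtained when $\mathcal W$ consists of all $r\times r$ squares. The factors may vary with $W$ and $\Lambda$, and no bound is placed on their magnitude. Whenever $r$ appears, we assume

$$r\ge c_0,\qquad \min(M,N)\ge c_0r, \tag{4}$$

for a sufficiently large constant $c_0$.

Let $d$ denote the Kullback–Leibler divergence, and let $\rho(\pi,\omega)=\sum_h\sqrt{\pi(h)\omega(h)}$ be the *affinity*. Jensen's inequality gives $\sum_h\pi_i^2/\omega\ge\rho(\pi_i,\omega)^{-2}\ge1$, and

$$1+MSE(\omega)\ge\rho(\pi_i,\omega)^{-2},\qquad d(\pi_i,\omega)\ge-2\ln\rho(\pi_i,\omega). \tag{5}$$

Define $v_i(x,h)=\ln\sigma_i(h_{x+B_\ell})-n^{-1}\ln Z(\sigma_i)$, so that $\ln\pi_i=\sum_xv_i(x,\cdot)$. For $\beta\in[0,1]$ let $v_\beta=(1-\beta)v_0+\beta v_1$. Then $|v_\beta|\le L$ for a constant $L$. The function

$$\psi_\Lambda(\beta)=-\frac1n\ln\sum_h\pi_0^{1-\beta}(h)\,\pi_1^\beta(h)$$

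is concave and $2L$-Lipschitz, and it vanishes at 0 and 1.

A *profile* is a map $\theta:\Lambda\to[0,1]$. We write $F_\theta(h)=\sum_xv_{\theta(x)}(x,h)$. Let $\partial\theta$ be the set of $x$ such that $\theta$ is not constant on $x+B_\ell$, and let $\partial V=\partial 1_V$. For a state $\xi$, put

$$Z_\beta(V,\xi)=\sum_{h_V}\exp\sum_{x\in V}v_\beta(x,h_V\xi_{V^c}).$$

**Lemma 1:** *For all $V,\xi,\beta$ and all profiles $\theta$,*

$$\big|\ln Z_\beta(V,\xi)+|V|\psi_\Lambda(\beta)\big|\le4L|\partial V|, \tag{6a}$$

$$\ln\sum_he^{F_\theta(h)}\le-\sum_x\psi_\Lambda(\theta(x))+O(|\partial\theta|). \tag{6b}$$

**Proof:** Changing $h$ off $V$ changes $\sum_{x\in V}v_\beta(x,h)$ by at most $2L|V\cap\partial V|$. Let $\mu\propto\pi_0^{1-\beta}\pi_1^\beta$, and let $\mathcal H$ denote entropy. By translation invariance,

$$\mathcal H(\mu)/n+\mathbf E_\mu v_\beta(x,\cdot)=-\psi_\Lambda(\beta).$$

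Shearer's inequality [13] states that if a family of sets covers each site $k$ times, their marginal entropies sum to at least $k\mathcal H(\mu)$. For the $n$ translates of $V$, it gives $\mathcal H(\mu_V)\ge|V|\mathcal H(\mu)/n$. Hence, by the Gibbs variational inequality,

$$\ln Z_\beta(V,\xi)\ge\mathcal H(\mu_V)+|V|\,\mathbf E_\mu v_\beta(x,\cdot)-2L|\partial V|\ge-|V|\psi_\Lambda(\beta)-2L|\partial V|.$$

The same holds for $V^c$, and

$$\ln Z_\beta(V,\xi)+\ln Z_\beta(V^c,\xi)\le-n\psi_\Lambda(\beta)+2L|\partial V|.$$

This proves (6a). If $V_\beta$ are the level sets of $\theta$, then $\sum_he^{F_\theta(h)}\le\prod_\beta e^{2L|\partial V_\beta|}Z_\beta(V_\beta,\xi)$. Since $\sum_\beta|\partial V_\beta|\le\ell^2|\partial\theta|$, (6b) follows. □

Apply (6a) to a $k\times k$ square, with $\xi$ constant and $k+\ell\le\min(M,N)$. It shows that $n^{-1}\ln Z(\sigma_0^{1-\beta}\sigma_1^\beta)$ is within $O(1/k)$ of a number independent of $\Lambda$. Thus $\psi_\Lambda$ has a limit $\psi$, and

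$$\max_\beta|\psi_\Lambda(\beta)-\psi(\beta)|=O(1/\min(M,N)). \tag{7}$$

The *Chernoff information per site* is $C=\max_{\beta\in[0,1]}\psi(\beta)$. Taking $\beta=i$ in (6a) also gives

$$\ln\pi_i(h_V\mid h_{V^c})=\sum_{x\in V}v_i(x,h)+O(|\partial V|). \tag{8}$$

In particular, $\pi_i(h_V\mid h_{V^c})\ge e^{-c|V|}$.

## 3. Two Lower Bounds

For an umbrella (3), define

$$g_x(h)=\ln\big[\omega(h^{x,\eta})/\omega(h^{x,\eta'})\big].$$

This is a sum of functions of $h_W$ over the sets $W\ni x$, and it does not depend on $h_{x+P}$. A good umbrella must have $g_x$ close to $\gamma_0$ under $\pi_0$ and close to $\gamma_1$ under $\pi_1$. We first show that failures at different sites accumulate. Let $Q_x$ be the union of $x+P$ and all $W\ni x$.

**Lemma 2:** *Let $X$ be a set of sites with pairwise disjoint $Q_x$. Fix $i\in\{0,1\}$ and $\epsilon,p\in(0,1]$. Suppose that*

$$\pi_i\big(|g_x-\gamma_i|\ge\epsilon\ \big|\ h_{Q_x^c}\big)\ge p$$

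*for all $x\in X$ and all $h_{Q_x^c}$. Then $\rho(\pi_i,\omega)\le\exp(-c\epsilon^2p|X|)$.*

**Proof:** No factor of $\pi_i$ or $\omega$ involves two sites of $X$. Given $h_{X^c}$, these sites are therefore independent under both laws. Let $\rho_x$ be the affinity of the two conditional laws at $x$. By the Cauchy–Schwarz inequality,

$$\rho(\pi_i,\omega)^2=\Big[\sum_{h_{X^c}}\sqrt{\pi_i(h_{X^c})\,\omega(h_{X^c})}\prod_{x\in X}\rho_x\Big]^2\le\mathbf E_{\pi_i}\prod_{x\in X}\rho_x^2.$$

Let $\mathcal E_x$ be the event that $|g_x-\gamma_i|\ge\epsilon$ and $h$ agrees with $\eta$ on $(x+P)\setminus\{x\}$. It depends only on $h_{Q_x}$. By (8), its probability given $h_{Q_x^c}$ is at least $cp$.

On $\mathcal E_x$, the two conditional laws at $x$ have log odds that differ by at least $\epsilon$. The conditional probabilities under $\pi_i$ are bounded below, so the total variation distance $D$ of these laws is at least $c\epsilon$. Thus $\rho_x^2\le1-D^2\le1-c\epsilon^2$ on $\mathcal E_x$. Conditioning on the complement of each $Q_x$ in turn bounds the last expectation by $(1-c\epsilon^2p)^{|X|}$. □

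**Theorem 1:** *Under (4), every $\omega\in\mathcal C_r$ satisfies*

$$\min_{i}\rho(\pi_i,\omega)\le\exp\big(-n\,e^{-Cr^2-cr^{3/2}}\big). \tag{9}$$

**Proof:** Fix $x$. Here $Q_x$ is the square of side $2r-1$ centered at $x$.

*Step 1: Reduction to single windows.* Let $\mathcal R$ consist of the rectangles that contain $x$ and have both sides in $\{r-1,r\}$. There are at most $4r^2$ of them. Put $\operatorname{sgn}R=1$ for squares and $\operatorname{sgn}R=-1$ otherwise. We claim that, for all states $\zeta$ and $\xi$,

$$g_x(\zeta)-\gamma_i=\sum_{R\in\mathcal R}\operatorname{sgn}R\,\big[g_x(\zeta_R\xi_{R^c})-\gamma_i\big]. \tag{10}$$

By linearity, it suffices to prove this with $g_x-\gamma_i$ replaced by a function $f$ of one window $W\ni x$. Möbius inversion gives numbers $\hat f(I)$ such that $f(\zeta_U\xi_{U^c})=\sum_{I\subseteq U\cap W}\hat f(I)$ for every $U$. Suppose that the smallest rectangle containing $I\cup\{x\}$ has sides $j,k\le r$. The signed number of rectangles in $\mathcal R$ that contain $I$ is then

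$$[(r-j+1)-(r-j)]\,[(r-k+1)-(r-k)]=1.$$

Each $\hat f(I)$ is counted once, which proves (10).

*Step 2: A random state that is ambiguous in every window.* Let $b=\lceil\sqrt r\,\rceil$, and cover $Q_x$ by a square array of $O(r)$ disjoint $b\times b$ cells. Let $q_i$ be the law of a cell under $\pi_i$, given a fixed constant state outside it. Put

$$C_b=\max_{\beta\in[0,1]}\Big(-\ln\sum q_0^{1-\beta}q_1^\beta\Big).$$

By (6a), (7) and (8), $0\le C_b\le Cb^2+O(b)$. Let $\alpha$ be a maximizer, let $q\propto q_0^{1-\alpha}q_1^\alpha$, and let $Y=\ln(q_1/q_0)$. Either $Y=0$ or $\alpha$ is an interior critical point. Hence

$$\mathbf E_qY=0,\qquad |Y|=O(b^2),\qquad \ln(q/q_i)=(\alpha-i)Y+C_b. \tag{11}$$

Fill the cells independently according to $q$. Let $\Sigma_{jk}$ be the sum of $Y$ over the first $j$ rows and $k$ columns of cells. The sequence $\max_k|\Sigma_{jk}|$ is a submartingale in $j$. Two applications of Doob's inequality give $\mathbf E\max_{j,k}\Sigma_{jk}^2=O(rb^4)=O(r^3)$.

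A sum over a rectangle of cells is a signed sum of four of the $\Sigma_{jk}$. So, with probability at least $1/2$, all such sums are at most $cr^{3/2}$ in absolute value. Let $\zeta$ be the filling conditioned on this event, extended by a constant outside the array.

The cells inside any $R\in\mathcal R$ form a rectangle of at most $r^2/b^2$ cells, and they miss $O(rb)$ sites of $R$. Use (11), and then apply (8) to each of these cells and to $R$. For both values of $i$ and all $h$, we obtain

$$\Pr[\zeta_R=h_R]\le2e^{C_br^2/b^2+cr^{3/2}}\prod_{\text{cells }V\subseteq R}q_i(h_V)\le\Theta\,\pi_i(h_R\mid h_{R^c}), \tag{12}$$

where $\Theta=e^{Cr^2+O(r^{3/2})}$.

*Step 3: Change of measure.* For some $i=i(x)$, the event $|g_x(\zeta)-\gamma_i|\ge\delta/2$ has probability at least $1/2$. Fix any $h_{Q_x^c}$, and draw $\xi$ from $\pi_i(\cdot\mid h_{Q_x^c})$ independently of $\zeta$. On that event, some term of (10) has absolute value at least $\delta/(8r^2)$. By (12), the law of each $\zeta_R\xi_{R^c}$ is at most $\Theta\,\pi_i(\cdot\mid h_{Q_x^c})$. A union bound gives

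$$\frac12\le4r^2\,\Theta\;\pi_i\Big(|g_x-\gamma_i|\ge\frac{\delta}{8r^2}\ \Big|\ h_{Q_x^c}\Big).$$

There are at least $n/(16r^2)$ sites with disjoint $Q_x$, and at least half of them share the same $i(x)$. Lemma 2 now gives (9). □

Taking $\omega=\pi_0$ with $r$ fixed shows that $\psi(1/2)>0$. Hence $C>0$.

One might hope to do better with neighborhoods that are not square. For $s\ge2$, let $\mathcal D_s$ be the class of umbrellas (3) in which each $W$ has at most $s$ sites and each site lies in at most $s$ sets $W$. It contains every homogeneous MRF whose LTF involves $s$ sites, wherever they are placed. Also, $\mathcal C_r\subseteq\mathcal D_{r^2}$.

**Theorem 2:** *Let $\min(M,N)\ge2\ell$. Every $\omega\in\mathcal D_s$ satisfies*

$$\ln(1+MSE(\omega))\ge n\,e^{-cs}. \tag{13a}$$

*If both fields have independent sites ($\ell=1$), then*

$$\ln(1+MSE(\omega))\ge n\,e^{-Cs-c\sqrt{s\ln s}}. \tag{13b}$$

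**Proof:** The relation $y\in Q_x$ is symmetric, and $|Q_x|=O(s^2)$. A greedy choice therefore gives at least $cn/s^4$ sites with disjoint $Q_x$. Below we assign an index $i(x)$ to each of them. We then retain a set $X$ of at least half of them on which the index is constant. Let $\mathcal I_x$ consist of the empty set and all subsets of the sets $W\ni x$.

For (13a), fix any state $\zeta$. Choose $i=i(x)$ so that $f=g_x-\gamma_i$ has $|f(\zeta)|\ge\delta/2$. For every $\xi$, Möbius inversion gives

$$f(\zeta)=\sum_{I\in\mathcal I_x}\sum_{U\subseteq I}(-1)^{|I\setminus U|}f(\zeta_U\xi_{U^c}),$$

a sum of at most $s3^s$ terms. Draw $\xi$ from $\pi_i(\cdot\mid h_{Q_x^c})$. By (8), the law of each $\zeta_U\xi_{U^c}$ is at most $e^{cs}\pi_i(\cdot\mid h_{Q_x^c})$. As in Step 3, Lemma 2 applies with $\epsilon=p=e^{-O(s)}$. Then (5) gives (13a).

For (13b), define $q_i$, $q$ and $Y$ as in Step 2 with $b=1$, so that $C_1=C$. Let $\nu$ be the product law with marginals $q$, conditioned on

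$$\Big|\sum_{y\in W}Y(h_y)\Big|\le c\sqrt{s\ln s}\qquad\text{for all }W\ni x.$$

By Hoeffding's inequality, this event has probability at least $1/2$. By (11), $\nu(h_W)\le\Theta\,\pi_i(h_W)$ for all $W\ni x$, where now $\Theta=2e^{Cs+c\sqrt{s\ln s}}$.

Let $\nu/\pi_i=\sum_Iu_I$ be the orthogonal Hoeffding decomposition in $L^2(\pi_i)$ [14]. Its partial sum over $I\subseteq W$ is the conditional expectation given $h_W$. Hence, for $W\ni x$,

$$\sum_{I\subseteq W}\|u_I\|^2=\sum_{h_W}\frac{\nu(h_W)^2}{\pi_i(h_W)}\le\Theta.$$

Choose $i=i(x)$ so that $f=g_x-\gamma_i$ has $|\mathbf E_\nu f|\ge\delta/2$. The components of $f$ vanish outside $\mathcal I_x$, so the Cauchy–Schwarz inequality yields $\delta^2/4\le s\Theta\,\mathbf E_{\pi_i}f^2$.

For $e\in E$, put $y_e=\ln[\omega(h_x=e\mid h_{\Lambda\setminus\{x\}})/q_i(e)]$, and define

$$\chi_x=\sum_e\frac{q_i(e)^2}{\omega(h_x=e\mid h_{\Lambda\setminus\{x\}})}=1+4\sum_eq_i(e)\sinh^2(y_e/2).$$

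Since $f=y_\eta-y_{\eta'}$, we have $\chi_x\ge1+c\sinh^2(f/4)$. The inequality $\sinh^2z\ge z^2+z^4/3$ then gives $\sqrt{\chi_x}\ge1+cf^2$. Finally, condition on $h_{X^c}$, apply the Cauchy–Schwarz inequality, and use the independence of the $h_{Q_x}$:

$$\sum_h\frac{\pi_i^2}{\omega}=\sum_{h_{X^c}}\frac{\pi_i(h_{X^c})^2}{\omega(h_{X^c})}\prod_{x\in X}\chi_x\ge\Big[\mathbf E_{\pi_i}\prod_{x\in X}\sqrt{\chi_x}\Big]^2\ge\Big(1+\frac{c}{s\Theta}\Big)^{2|X|}.$$

This proves (13b). □

## 4. An Asymptotically Optimal Local Umbrella

Put $w=r-\ell+1$, $B=B_w$ and $a=w^2$. The score $S_i(y,h)=\sum_{x\in y+B}v_i(x,h)$ depends only on the window $y+B_r$. We let each window take the larger of its two scores:

$$A^*(h)=\exp\Big\{\frac1a\sum_{y\in\Lambda}\max\big[S_0(y,h),S_1(y,h)\big]\Big\},\qquad\omega^*=\frac{A^*}{Z^*}, \tag{14}$$

where $Z^*=\sum_hA^*(h)$. This is a homogeneous member of $\mathcal C_r$. Since $\sum_yS_i(y,h)=a\ln\pi_i(h)$,

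$$\max(\pi_0,\pi_1)\le A^*=Z^*\omega^*. \tag{15}$$

It remains to bound $Z^*$. We must show that each place where the choice of score changes costs a factor of about $e^{-Cr^2}$, whatever the geometry of the change.

Let $\beta^*\in(0,1)$ maximize $\psi$, and define

$$T(u)=\min\Big\{\frac u{\beta^*},\ \frac{1-u}{1-\beta^*}\Big\},\qquad u\in[0,1].$$

Then $T(u)\ge\min(u,1-u)$, and $\psi\ge CT$ by concavity. For a set of sites $G$, let $t_G(x)=|G\cap(x-B)|/a$.

**Lemma 3:** *If $G\subset\mathbb Z^2$ is finite and $|G|\ge\beta^*a$, then $\sum_xT(t_G(x))\ge a-1/\beta^*$.*

**Proof:** Build $G$ by inserting its points in lexicographic order. Inserting $y$ raises $t_G(x)$ by $1/a$ at the $a$ sites $x\in y+B$. As $x$ runs over these sites, the number $j$ of points of $x-B$ that precede $y$ takes each value $0,\dots,a-1$ once. Before the insertion, $t_G(x)\le j/a$. By concavity, the sum increases by at least

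$$\sum_{j=0}^{a-1}\big[T((j+1)/a)-T(j/a)\big]=0.$$

After $\lfloor\beta^*a\rfloor$ insertions we still have $t_G\le\beta^*$, so the sum equals $\lfloor\beta^*a\rfloor/\beta^*$. It does not decrease afterwards. □

Now fix a state $h$, and let $G=\{y:S_1(y,h)>S_0(y,h)\}$ and $t=t_G$. Then $\ln A^*(h)=F_t(h)$. The values of $t$ at adjacent sites differ by at most $1/w$. Call $x$ *mixed* if $0<t(x)<1$. On a connected set without mixed sites, $t$ is constant.

A *move* adds $\lambda1_{y+B}$ to a profile for some $y\in G$, or subtracts it for some $y\notin G$, where $\lambda\ge0$. A move increases $F_\theta(h)$ by $\lambda|S_1(y,h)-S_0(y,h)|\ge0$. Put $\kappa=2^{12}$.

**Lemma 4:** *Let $x$ be mixed, and let $U$ be the square of radius $\kappa r$ about $x$. At most $\kappa$ moves inside $U$ turn $t$ into a profile $\theta$ with $\sum_{z\in U}T(\theta(z))\ge a-c$.*

**Proof:** First let $x'$ be any mixed site, and let $D$ be the square of radius $w$ about it. There are $y\in G$ and $y'\notin G$ whose squares $y+B$ and $y'+B$ contain $x'$ and so lie in $D$. There are three cases.

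- If $t\le1/2$ on $D$, add $\frac141_{y+B}$.
- If $t>1/2$ on $D$, subtract $\frac141_{y'+B}$.
- Otherwise some $z\in D$ has $|t(z)-1/2|\le1/w$. Then $t\in[1/4,3/4]$ on a square of side $\lceil w/16\rceil$ in $D$ with corner $z$, and we make no move.

In each case the values stay in $[0,1]$, and the sum of $T$ over $D$ is at least $a/1024$.

Consider the square circuits $\Gamma_j$ at distance $3jw$ from $x$, for $j=1,\dots,1024$. If each contains a mixed site, the corresponding squares $D$ are disjoint and lie in $U$. Their contributions total at least $a$.

Otherwise $t$ is identically 0 or identically 1 on some $\Gamma_j$. Suppose it is 0. No square $y+B$ with $y\in G$ meets $\Gamma_j$, so each lies entirely inside or entirely outside the circuit. Let $G'$ be the set of $y\in G$ whose squares lie inside. It is nonempty because $t(x)>0$, and by (4) it can be viewed as a subset of $\mathbb Z^2$. The function $t_{G'}$ equals $t$ inside the circuit and vanishes elsewhere.

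If $|G'|\ge\beta^*a$, Lemma 3 applies and no move is needed. If $|G'|<\beta^*a$, add $(\beta^*-|G'|/a)1_{y+B}$ for one $y\in G'$. Inside the circuit, the new profile is at most $\beta^*$ and sums to $\beta^*a$. The sum of $T$ there is therefore $a$.

If $t=1$ on $\Gamma_j$, repeat the argument with $G^c$, $1-t$ and $1-\beta^*$. □

**Theorem 3:** *Under (4),*

$$Z^*\le1+\exp\big(n\,e^{-Cr^2+cr^{3/2}}\big). \tag{16}$$

**Proof:** If $h$ has no mixed site, then $A^*(h)$ equals $\pi_0(h)$ or $\pi_1(h)$. Such states contribute at most 2 to $Z^*$.

For every other $h$, choose a maximal set $X=X(h)$ of mixed sites at mutual distances greater than $2\kappa r$. Let $k=|X|\ge1$. Apply Lemma 4 at each point of $X$, noting that the squares $U$ are disjoint. At distance greater than $2\kappa r$ from $X$, the resulting profile $\theta$ equals $t$ and takes only the values 0 and 1. Using $\psi\ge CT$, and using (7) on the remaining $O(kr^2)$ sites, we get

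$$\ln A^*(h)\le F_\theta(h),\qquad\sum_x\psi_\Lambda(\theta(x))\ge k\,(Cr^2-cr). \tag{17}$$

Next we discretize $\theta$. With $b=\lceil\sqrt r\,\rceil$, fix a partition of $\Lambda$ into a grid of rectangular cells with sides between $b$ and $2b$. On each cell, let $\theta'$ be the minimum of $\theta$, rounded down to a multiple of $1/b$.

Call a cell *near* if it is within distance $3\kappa r$ of $X$. There are $O(kr)$ near cells. If a cell is not near, then $\theta$ is identically 0 or identically 1 within distance $r$ of it. So $\theta'=\theta$ on that cell, and $\theta'$ has the same value on all cells that touch it. This has three consequences.

1. The profile $\theta'$ is determined by its values on the near cells. Given $X$, there are at most $(b+1)^{O(kr)}$ possibilities for it.
2. Jumps of $\theta'$ occur only between near cells, so $|\partial\theta'|=O(krb)=O(kr^{3/2})$.
3. We have $\sum_x|\theta(x)-\theta'(x)|=O(kr^{3/2})$. Indeed, the cells cut by the boundary of a square used in a move contain $O(krb)$ sites in total. On the other near cells, $|\theta-\theta'|\le4b/w+1/b$.

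By (17) and item 3, $\ln A^*(h)\le F_{\theta'}(h)+O(kr^{3/2})$. By (6b), (17), items 2 and 3, and the Lipschitz bound on $\psi_\Lambda$, each $\theta'$ that occurs satisfies

$$\ln\sum_{h'\in E^\Lambda}e^{F_{\theta'}(h')}\le-k\,(Cr^2-cr^{3/2}).$$

Summing over $\theta'$ by item 1, and then over $X$, gives

$$Z^*\le2+\sum_{k\ge1}\binom nke^{-k(Cr^2-cr^{3/2})}.$$

This implies (16). □

## 5. The Threshold and Its Consequences

Theorems 1 and 3 have the same leading exponent, which leads to the main result.

**Theorem 4:** *Let $\pi_0,\pi_1$ be distinct fields of the form (1). There are constants $c,c_0$ such that, under (4) and with $\Delta_\pm=n\,e^{-Cr^2\pm cr^{3/2}}$,*

$$e^{\Delta_-}-1\ \le\ \inf_{\omega\in\mathcal C_r}MSE(\omega)\ \le\ MSE(\omega^*)\ \le\ 2e^{\Delta_+}, \tag{18a}$$

$$\Delta_--\ln2\ \le\ \inf_{\omega\in\mathcal C_r}d(\bar\omega,\omega)\ \le\ d(\bar\omega,\omega^*)\ \le\ \Delta_++\ln2. \tag{18b}$$

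*In particular, fix $\epsilon\in(0,1)$ and let $M=N\to\infty$.*

*(i) If $r^2\le(1-\epsilon)(\ln n)/C$, then every $\omega\in\mathcal C_r$ has $MSE(\omega)\ge\exp(n^{\epsilon-o(1)})$.*

*(ii) If $r^2\ge(1+\epsilon)(\ln n)/C$ and $r\le N/c_0$, then both $MSE(\omega^*)$ and the minimum of the MSE over all probability mass functions tend to 2. The total variation distance between $\omega^*$ and $\bar\omega$ tends to 0.*

**Proof:** The lower bounds follow from (5), (9) and the inequality

$$d(\bar\omega,\omega)\ge\tfrac12\big[d(\pi_0,\omega)+d(\pi_1,\omega)\big]-\ln2.$$

By (15), $MSE(\omega^*)\le2Z^*-2$ and $d(\bar\omega,\omega^*)\le\ln Z^*$. So (16) gives the upper bounds.

The classes $\mathcal C_r$ increase with $r$, so (i) follows from (18a) at the largest admissible $r$.

In (ii), $\Delta_+\to0$. Since $\psi(1/2)>0$, we have $\sum_h\max(\pi_0,\pi_1)\ge2-\rho(\pi_0,\pi_1)\to2$. By the Cauchy–Schwarz inequality, every $\omega$ satisfies $MSE(\omega)+2\ge[\sum_h\max(\pi_0,\pi_1)]^2$. Both errors therefore tend to 2. Finally, (15) and (16) give

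$$\sum_h\min(\omega^*,\bar\omega)\ge\frac{\sum_h\max(\pi_0,\pi_1)}{\max(2,Z^*)}\to1.\qquad\square$$

We note the following consequences, again for $M=N\to\infty$.

1. *Fixed neighborhoods.* The Markov meshes and geometric interpolations of [1] lie in $\mathcal C_r$ for a fixed $r$. Their MSE grows exponentially in $n$, however their parameters are chosen.

2. *Other shapes.* By Theorem 2, the least $s$ for which $\mathcal D_s$ contains an umbrella with MSE at most 3 is of order $\ln n$. For fields with independent sites it is $(1+o(1))(\ln n)/C$, so squares are optimal in that case.

3. *Finite samples.* The square root of an average of $K$ values of $\pi_i/\omega$ has expectation at most $\sqrt K\rho(\pi_i,\omega)$. The average thus reaches half its mean with probability at most $\sqrt{2K}\rho(\pi_i,\omega)$. In case (i), one of the two averages needs $\exp(n^{\epsilon-o(1)})$ samples to do so with constant probability.

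4. *Shared samples.* If both averages use the same samples, as in Algorithm 2 of [1], the asymptotic error is $\sum_h(\pi_0-\pi_1)^2/\omega$ [3]. This is at most $MSE(\omega)+2$. Restricting the sum to $\{\pi_i\ge2\pi_{1-i}\}$, which has $\pi_i$-probability $1-o(1)$, Hölder's inequality bounds it below by $(\frac14-o(1))\rho(\pi_i,\omega)^{-2}$. The threshold is therefore the same.

5. *A pilot estimate.* The umbrella (14) depends on the two PFs only through their ratio. Suppose the ratio is replaced by an estimate that is correct within a factor $\lambda\ge1$. After rescaling, the new weight lies between $A^*$ and $\lambda A^*$. In case (ii), its MSE is at most $4\lambda-2+o(1)$ for fixed $\lambda$.

As an example, take two zero-field Ising models with unit couplings. Then $C$ is the largest gap between Onsager's limiting log-PF per site [15] and its chord between the two inverse temperatures. For the temperature pairs $(2.0,2.5)$ and $(2.0,3.0)$ simulated in [1], numerical evaluation gives $C\approx0.009$ and $C\approx0.022$. The threshold window sides are about $10\sqrt{\ln n}$ and $6.7\sqrt{\ln n}$. Both pairs straddle the critical temperature, which Theorem 4 allows. These values are asymptotic, and condition (4) excludes the small lattice used in those simulations.

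## 6. Conclusions and Future Work

For two distinct, positive, homogeneous, finite-range MRFs on a large square torus, an MRF umbrella with square windows attains the unrestricted optimum once the window area passes $(1+o(1))(\ln n)/C$. At any fixed fraction of this area, the error is at least exponential in a power of $n$. The optimum is attained by a simple rule, in which every window takes the larger of its two normalized scores.

Two questions remain open. Our results concern exact samples, and we make no claim about the time needed to sample $\omega^*$, which is bimodal like $\bar\omega$. It would be useful to know what window size is required if the Gibbs sampler must also mix in polynomial time. Also, for fields with dependent sites, Theorem 2 leaves open whether scattered neighborhoods can improve the constant $1/C$.
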